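# Average sensitivity of functions that are monotone along a polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial threshold function (PTF) $\mathrm{sign}(p)$ never decreases when $p$ increases. We ask how sensitive a Boolean function on $\{-1,1\}^n$ can be if it has this property only for moves that flip at most $k$ bits, and we determine the exponent of $n$ for every $k$ and every degree $d$.

For $k=1$ and $2\le d\le\sqrt n$, the largest average sensitivity is $\Theta((dn)^{2/3})$, so the Gotsman–Linial bound fails polynomially already for quadratics. The upper bound comes from a sharp tail inequality for the imbalance between the higher and lower neighbors of a random point. For every $k\ge2$, the average sensitivity is at most $\sqrt n(\log n)^{O(d)}$. The same bound holds for thresholds of any function whose increments are within a constant factor of those of a degree-$d$ polynomial. Its proof rests on a random restriction lemma for the maximum of many polynomials.

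We also show that the Gaussian imbalance obeys Kane's sharp noise sensitivity bound, and that the $O(n^{3/4})$ bound of Diakonikolas, Raghavendra, Servedio and Tan is tight under the hypothesis that its proof uses.

## 1 Introduction

Let $p$ be a real polynomial of degree $d$ on $\{-1,1\}^n$. The PTFs $\mathrm{sign}(p-\theta)$ are exactly the Boolean functions $f$ that satisfy

$$p(y)\ge p(x)\ \Longrightarrow\ f(y)\ge f(x)\tag{1}$$

for all $x,y$. Gotsman and Linial [GL94] conjectured a bound of order $d\sqrt n$ on their average sensitivity $\mathrm{AS}(f)$. The first sublinear bounds were proved by Diakonikolas, Raghavendra, Servedio and Tan [DRST09] and by Harsha, Klivans and Meka [HKM14]. Kane [Kan14] obtained the correct exponent, and the bound $8d\sqrt n$ was recently proved in [OAI26].

One argument in [DRST09, Section 6] stands apart from this line of work. It gives $\mathrm{AS}(f)\le 2n^{1-1/2^d}$, and it uses (1) only when $x$ and $y$ are adjacent. For $d=1$ this costs nothing, because the $O(\sqrt n)$ bound for halfspaces holds for all monotone functions. In this paper we ask whether the same is true in higher degree: *is the low sensitivity of PTFs a consequence of local comparisons alone?*

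### 1.1 Monotonicity along a Polynomial

**Definition 1.** A function $f:\{-1,1\}^n\to\{-1,1\}$ is *$k$-monotone along $p$* if (1) holds whenever $x$ and $y$ differ in at most $k$ coordinates.

In other words, a $k$-flip local search for the objective $p$ can never leave $f^{-1}(1)$. For $k=n$ these are the thresholds of $p$, and for $k=d=1$ they are the unate functions. The class is doubly exponential in size even for $k=2$. For instance, a threshold of $\sum_i i\,x_i$ may be changed arbitrarily on the level set at the threshold, and this set can have $\Omega(2^n/n^{3/2})$ points.

The argument of [DRST09] passes through the *imbalance*

$$\Delta_p(x)=\sum_{i=1}^n\mathrm{sgn}\big(p(x)-p(x^{\oplus i})\big),$$

which is the number of lower neighbors of $x$ minus the number of higher neighbors.

### 1.2 Main Results

#### 1.2.1 The Boolean setting

Throughout, $n\ge4$, and "degree $d$" means degree at most $d$. Our first result settles the case $k=1$ in both parameters.

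**Theorem 1.1.** Let $d\ge2$. The largest average sensitivity of a function that is 1-monotone along a degree-$d$ polynomial is
$$\Theta\big(\min\{n,(dn)^{2/3}\}\big).$$
The largest value of $\mathbf E|\Delta_p|$ over degree-$d$ polynomials has the same order.

The best upper bound available from earlier work, obtained by inserting [OAI26] into the argument of [DRST09], is $O(\sqrt d\,n^{3/4})$. Our upper bound follows from a tail inequality.

**Theorem 1.2.** For every degree-$d$ polynomial $p$ and every $t>0$,
$$\Pr[|\Delta_p|\ge t]\le 100\,dn/t^{3/2}.$$
There is an absolute constant $C$ such that this is tight up to a constant factor for all $d\ge2$ and all integers $t$ with $C(dn)^{2/3}\le t\le n/2$.

Our second main result is that one more flip restores the exponent $1/2$.

**Theorem 1.3.** If $f$ is 2-monotone along a degree-$d$ polynomial, then $\mathrm{AS}(f)\le\sqrt n\,(\log n)^{O(d)}$.

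Majority shows that this exponent is optimal for every $k\ge2$. The same proof shows that the bound survives bounded distortion of the polynomial.

**Theorem 1.4.** Let $p$ have degree $d$, and let $P:\{-1,1\}^n\to\mathbb R$ be any function. Suppose that on each edge $xy$ we have $P(x)-P(y)=c_{xy}\,(p(x)-p(y))$ for some $c_{xy}\in[1,K]$. Then
$$\mathrm{AS}(\mathrm{sign}\,P)\le K\sqrt n\,(\log n)^{O(d)}.$$

For a quadratic $p$, the argument of [DRST09] needs only that the signs of the derivatives of $p$ are unate. Under that hypothesis its exponent $3/4$ is exact. Recall that $P$ is *supermodular* if each of its discrete derivatives is nondecreasing.

**Theorem 1.5.** The largest average sensitivity of a function that is 1-monotone along a supermodular function is $\Theta(n^{3/4})$.

#### 1.2.2 The Gaussian setting

Let $x,z$ be independent standard Gaussian vectors, let $0<\epsilon\le1$, and put $y=(1-\epsilon)x+\sqrt{2\epsilon-\epsilon^2}\,z$. The analogue of $\Delta_p/n$ is
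$$R_\epsilon(x)=\mathbf E_z\,\mathrm{sgn}(p(x)-p(y)).$$

**Theorem 1.6.** For every degree-$d$ polynomial $p$ on $\mathbb R^n$,
$$\Pr[\mathrm{sign}\,p(x)\ne\mathrm{sign}\,p(y)]\ \le\ \mathbf E|R_\epsilon|\ \le\ \frac d\pi\arccos(1-\epsilon).$$

The inequality between the outer terms is Kane's theorem [Kan11], which is asymptotically sharp as $\epsilon\to0$. One flip on the cube corresponds to $\epsilon=\Theta(1/n)$. The Gaussian bound would therefore predict $\mathbf E|\Delta_p|=O(d\sqrt n)$, so the exponent $2/3$ is a discrete phenomenon.

### 1.3 Application: Learning

**Theorem 1.7.** Consider the class of functions that are $k$-monotone along some degree-$d$ polynomial. Under the uniform distribution, it is agnostically learnable to excess error $\epsilon$ in time $n^{O((dn)^{2/3}/\epsilon^2)}$ for $k=1$, and in time $\exp(\sqrt n(\log n)^{O(d)}/\epsilon^2)$ for $k\ge2$. For $k=1$ and $2\le d\le\sqrt n$, learning to a sufficiently small constant error requires $2^{\Omega((dn)^{2/3})}$ membership queries.

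**Related work.** The bound $O(n^{1-1/2^d})$ was also obtained in [HKM14]. Kim, Maldonado and Wellens [KMW17] use $\mathbf E|\Delta_p|$ for sparse quadratics and, like [DRST09], estimate it by the second moment. Spink [Spi13] determined the largest number of strict local maxima of a quadratic, which is the event $\Delta_p=n$. Kabanets, Kane and Lu [KKL17] proved that a random restriction of a single polynomial is usually concentrated, and Section 5.2 proves a statement of that kind for the largest of many polynomials. Theorem 1.7 parallels the bound of Bshouty and Tamon [BT96] for monotone functions. We know of no earlier study of Definition 1 for $d\ge2$.

### 1.4 Techniques

The second moment cannot give Theorem 1.1, since $\mathbf E\Delta_p^2=\Omega(n^{3/2})$ for $p=(\sum_ix_i)^2$. Instead we split the sign of each derivative into a smooth part, estimated in $L_2$, and a rough part, estimated in $L_1$, as in real interpolation. The extremal examples are sums of independent blocks, with sizes chosen so that one block is at a local maximum with constant probability.

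In those examples $f$ responds to small changes in $p$ and ignores large ones. A 2-monotone function cannot do this. We show that after a random restriction, many of the largest derivatives of $p$ are nearly constant, at every rank. The sensitive edges on which a derivative is unusually small can then be charged to those directions.

### 1.5 Organization

Section 2 collects background, and Section 3 treats the Gaussian setting. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorems 1.3 and 1.4. Theorems 1.5 and 1.7 are proved in Sections 6 and 7. Section 8 lists open questions.

## 2 Definitions and Background

### 2.1 Basic Definitions

We use the conventions $\mathrm{sign}(0)=1$ and $\mathrm{sgn}(0)=0$. The derivative $D_ip$ is defined by $p(x)-p(x^{\oplus i})=2x_iD_ip(x)$, and it does not depend on $x_i$. We write $\mathrm{Inf}(h)=\sum_S|S|\,\widehat h(S)^2$. For Boolean $f$ this equals $\mathrm{AS}(f)=\sum_i\mathbf E|D_if|$. A random set *of rate* $\epsilon$ contains each element independently with probability $\epsilon$.

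The following lemma restates the two steps of [DRST09, Section 6].

**Lemma 2.1.** Let $h_1,\dots,h_n$ be real functions such that $h_i$ does not depend on $x_i$, and put $H=\sum_ix_ih_i$.

(a) $\mathbf EH^2\le\sum_i\big(\mathbf Eh_i^2+\mathrm{Inf}(h_i)\big)$.

(b) If $f$ is 1-monotone along a real function $p$ and $h_iD_ip\ge0$ for all $i$, then $\mathbf E[fH]=\sum_i\mathbf E\big[|D_if|\,|h_i|\big]$. In particular, $\mathrm{AS}(f)=\mathbf E[f\Delta_p]$.

**Proof.** For (a), apply Cauchy–Schwarz to $\widehat H(S)=\sum_{i\in S}\widehat{h_i}(S\setminus i)$ and sum over $S$. For (b), we have $\mathbf E[fx_ih_i]=\mathbf E[h_iD_if]$. Wherever $D_if\neq0$, the derivative $D_ip$ is nonzero and has the same sign. ∎

### 2.2 Probabilistic Facts

**Theorem 2.2 ([OAI26]).** Every degree-$d$ PTF $g$ on $m$ variables has $\mathrm{AS}(g)\le8d\sqrt m$. If $y$ is obtained from a uniform $x$ by flipping each bit independently with probability $\epsilon\le1/2$, then $\Pr[g(x)\ne g(y)]\le12d\sqrt\epsilon$.

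**Theorem 2.3 (Hypercontractivity; see [OD14, Chapter 9]).** If $q$ has degree $d$ and $t\ge2$, then $\|q\|_t\le(t-1)^{d/2}\|q\|_2$. Consequently, by the Paley–Zygmund inequality, $\Pr[|q|\ge\|q\|_2/2]\ge9^{-d}/2$.

## 3 Gaussian Imbalance

We apply the rotation argument of [Kan11] to a difference of $p$.

**Proof of Theorem 1.6.** Assume that $p$ is not constant, and let $f=\mathrm{sign}\,p$. The pair $(x,y)$ is exchangeable, so
$$\mathbf E[f(x)R_\epsilon(x)]=\tfrac12\mathbf E\big[(f(x)-f(y))\,\mathrm{sgn}(p(x)-p(y))\big]=\Pr[f(x)\neq f(y)].$$
This gives the first inequality.

Put $\theta=\arccos(1-\epsilon)$, $x_\varphi=x\cos\varphi+z\sin\varphi$ and $u(\varphi)=p(x_{\varphi+\theta})-p(x_\varphi)$. Averaging over $z$ and $-z$ gives
$$R_\epsilon(x)=\tfrac12\,\mathbf E_z\big[\mathrm{sgn}\,u(-\theta)-\mathrm{sgn}\,u(0)\big].$$
So $\mathbf E|R_\epsilon|$ is at most the probability that $u$ has a zero in $[-\theta,0]$. Almost surely $u$ is a nonzero trigonometric polynomial of degree $d$, and thus has at most $2d$ zeros per period. Its law is invariant under shifts of $\varphi$. The expected number of zeros in $[-\theta,0]$ is therefore at most $2d\cdot\theta/(2\pi)$. ∎

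## 4 Average Sensitivity of 1-Monotone Functions

### 4.1 The upper bounds

The tail bound is trivial for $t<2$, so let $t\ge2$. Put $g_i=\mathrm{sgn}\,D_ip$, so that $\Delta_p=\sum_ix_ig_i$. Let $h_i(x)$ be the expectation of $g_i$ after each bit of $x$ is flipped with probability $1/t$. Then $\widehat{h_i}(S)=\rho^{|S|}\widehat{g_i}(S)$ with $\rho=1-2/t$.

Since $g_i$ is the average of $\mathrm{sign}(D_ip)$ and $-\mathrm{sign}(-D_ip)$, Theorem 2.2 gives
$$\sum_S(1-\rho^{|S|})\,\widehat{g_i}(S)^2=\mathbf E[g_i(g_i-h_i)]\le\|g_i-h_i\|_1\le24d/\sqrt t .$$
The inequality $j\rho^{2j}\le(1-\rho^j)/(1-\rho)$ now yields $\mathrm{Inf}(h_i)\le12d\sqrt t$.

Write $\Delta_p=U+V$ with $U=\sum_ix_ih_i$. Lemma 2.1(a) gives $\mathbf EU^2\le13dn\sqrt t$, and the triangle inequality gives $\mathbf E|V|\le24dn/\sqrt t$. Hence
$$\Pr[|\Delta_p|\ge t]\le\frac{4\,\mathbf EU^2}{t^2}+\frac{2\,\mathbf E|V|}t\le\frac{100\,dn}{t^{3/2}}.$$
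By Lemma 2.1(b), every $f$ that is 1-monotone along $p$ therefore satisfies
$$\mathrm{AS}(f)\le\mathbf E|\Delta_p|\le\int_0^\infty\min\{1,100\,dn\,t^{-3/2}\}\,dt\le65\,(dn)^{2/3}.\tag{2}$$

### 4.2 The lower bounds

Let $d\ge2$, and let $N$ be even with $d^2/2\le N\le n$. Take $m=\lfloor n/N\rfloor$ disjoint blocks of $N$ variables, with coordinate sums $S_1,\dots,S_m$. Put
$$Z=\{0,4,\dots,4(\lfloor d/2\rfloor-1)\},\qquad p=-\sum_{b=1}^m\ \prod_{a\in Z}(S_b-a)^2 .$$
Call block $b$ *extremal* if $S_b\in Z$. Flipping any bit of an extremal block makes it non-extremal and strictly decreases $p$.

All elements of $Z$ are at most $\min\{N,3\sqrt N\}$. So a block is extremal with probability $\mu=\Theta(d/\sqrt N)$. Also $\mu\le1/2$, because no two extremal assignments are adjacent.

**Tightness of Theorem 1.1.** By monotonicity in $d$, we may assume $d\le\sqrt n$. Take $N=2\lfloor(dn)^{2/3}/2\rfloor$, so that $m\mu=\Theta(1)$. Let $f=1$ exactly when some block is extremal. This function is 1-monotone along $p$.

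With probability $m\mu(1-\mu)^{m-1}=\Omega(1)$ exactly one block is extremal, and then $f$ has sensitivity $N$. Thus $\mathbf E|\Delta_p|\ge\mathrm{AS}(f)=\Omega((dn)^{2/3})$. ∎

**Tightness of Theorem 1.2.** The hypothesis implies $t\ge d^2$, so we may take $N=2t$. Then $m\mu=\Theta(dn/t^{3/2})$, which is at most $1/4$ when $C$ is large.

Let $E_b$ be the event that $b$ is the only extremal block and that the other blocks contribute at most $t$ to $\Delta_p$ in absolute value. By (2) and Markov's inequality, the last condition fails with probability at most $1/4$ when $C$ is large. Independence of the blocks gives $\Pr[E_b]\ge\mu/2$. The events $E_b$ are disjoint, and each implies $\Delta_p\ge t$. ∎

## 5 Average Sensitivity of 2-Monotone Functions

Let $K\ge1$. We say that $f$ is *$K$-ordered by $p$* if it is 1-monotone along $p$ and, for all $x,i,j$,
$$f(x^{\oplus i})\ne f(x)\quad\text{and}\quad\frac{p(x^{\oplus j})-p(x)}{p(x^{\oplus i})-p(x)}\ge K\quad\Longrightarrow\quad f(x^{\oplus j})\ne f(x).\tag{3}$$

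A 2-monotone function is 1-ordered, as one sees by comparing $x^{\oplus i}$ with $x^{\oplus j}$. The function in Theorem 1.4 is $K$-ordered, because under the hypothesis of (3), flipping $j$ moves $P$ in the same direction as flipping $i$, and at least as far. So Theorems 1.3 and 1.4 both follow from the next result.

**Theorem 5.1.** If $f$ is $K$-ordered by a degree-$d$ polynomial $p$, then $\mathrm{AS}(f)\le K\sqrt n\,(\log n)^{O(d)}$.

### 5.1 Overview of proof

Put $\ell=\lceil\log_2n\rceil$. Fix a large absolute constant $C_0$. We may assume that $n$ is larger than any given absolute constant.

To sample a *random subcube of rate $\epsilon$*, choose a uniform $x$ and an independent set $F\subseteq[n]$ of rate $\epsilon$, and put
$$Q=Q(x,F)=\{y:\ y_i=x_i\text{ for all }i\notin F\}.$$
Given $Q$, the point $x$ is uniform in $Q$. We write $\|q\|_Q$ for the $L_2$ norm of $q$ under the uniform distribution on $Q$. In this section $\epsilon$ is always a power of two in $[1/n,1]$.

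We also use the chain $Q_t=Q(x,F_t)$, where $F_0=[n]$ and $F_{t+1}$ is a subset of $F_t$ of rate $1/2$.

**Claim 5.2.** There is $L=\ell^{O(d)}$ such that, whenever $C_0\ell/n\le\epsilon\le1/2$, a random subcube of rate $\epsilon$ satisfies
$$\Pr\big[\mathrm{AS}(f|_Q)>KL\sqrt{\epsilon n}\big]\le L\sqrt\epsilon .$$

Section 5.2 proves restriction lemmas for families of polynomials. Section 5.3 applies them to the derivatives of $p$, and Section 5.4 deduces the claim.

#### 5.1.1 Proof of Theorem 5.1 assuming Claim 5.2

The sequence $Z_t=2^t\,\mathrm{AS}(f|_{Q_t})$ is a martingale with respect to $Q_0,Q_1,\dots$, and $Z_0=\mathrm{AS}(f)$. Let $t^*$ be the largest $t$ with $2^{-t}n\ge C_0\ell$. Let $\tau$ be the first $t\in\{1,\dots,t^*\}$ with
$$Z_t\le KL\,2^{t/2}\sqrt n,\tag{4}$$
and let $\tau=t^*$ if there is none.

By a Chernoff bound, $|F_{t^*}|\le4C_0\ell$ except with probability $n^{-2}$. In that case (4) holds at $t^*$, after enlarging $L$ if necessary. In every case $Z_{t^*}\le n^2$.

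Claim 5.2 gives $\Pr[\tau=t]\le L\,2^{-(t-1)/2}$ for $t\ge2$, and this is trivial for $t=1$. By optional stopping,
$$\mathrm{AS}(f)=\mathbf EZ_\tau\le1+KL\sqrt n\sum_{t=1}^{t^*}2^{t/2}\Pr[\tau=t]\le1+2KL^2\ell\sqrt n.\qquad∎$$

### 5.2 Restrictions and the largest of many polynomials

For a finite family $\mathcal P$ of polynomials, put
$$M(x)=\max_{q\in\mathcal P}|q(x)|,\qquad\Lambda(Q)=\max_{q\in\mathcal P}\|q\|_Q.$$
Both are $0$ if the family is empty. We first show that $M$ rarely jumps along an edge.

**Lemma 5.3.** Let $\mathcal P$ consist of at most $n$ degree-$d$ polynomials on $\{-1,1\}^m$, where $2\le m\le2n$. Then
$$\sum_{i=1}^m\Pr_z\big[M(z^{\oplus i})>10^dM(z)\big]\le\ell^{O(d)}\sqrt m.$$

**Proof.** For $0\le e\le d$, let $J_e$ be the supremum of $\sum_i\Pr[M(z^{\oplus i})>10^eM(z)]$ over all families of at most $nm^{d-e}$ polynomials of degree $e$. Clearly $J_0=0$. Fix an even integer $r=O(d\ell)$ with $2^r\ge nm^d$.

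Let $e\ge1$, let $\mathcal P$ be such a family, and put $a=10^{e-1}$. For $R\subseteq[m]$, the family
$$\mathcal P_R=\{2D_iq:\ q\in\mathcal P,\ i\in R\}$$
is admissible for $J_{e-1}$. Its maximum is $M_R(z)=\max_{i\in R}\beta_i(z)$, where $\beta_i(z)=\max_{q\in\mathcal P}|q(z)-q(z^{\oplus i})|$. We compare the two families using the degree-$rd$ PTF
$$G_R=\mathrm{sign}\Big(\sum_{q\in\mathcal P}(4aq)^r-\sum_{q\in\mathcal P_R}q^r\Big).$$
By the choice of $r$, we have $G_R=-1$ wherever $M_R>8aM$, and $G_R=1$ wherever $M_R\le2aM$.

Fix $z$ and let $T=\{i:\beta_i(z)>9aM(z)\}$. This set contains every $i$ with $M(z^{\oplus i})>10^eM(z)$. Suppose that $2^k\le|T|<2^{k+1}$ with $k\ge1$. Let $T'$ consist of the $\lfloor|T|/2\rfloor$ elements of $T$ with the largest $\beta_i(z)$.

A random set $R$ of rate $2^{-k}$ misses $T'$ and meets $T\setminus T'$ with probability at least $\frac14\cdot\frac13$. For such an $R$ and every $i\in T'$,
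$$9aM(z)<M_R(z)\le\beta_i(z)\le2M(z^{\oplus i}).$$
The last step uses $M(z^{\oplus i})\ge\beta_i(z)-M(z)$.

It follows that $G_R(z)=-1$. Moreover, $G_R(z^{\oplus i})=1$ unless $M_R(z^{\oplus i})>aM_R(z)$. So each $i\in T'$ is either sensitive for $G_R$ at $z$ or a jump of the kind counted by $J_{e-1}$.

We have $|T'|\ge|T|/3$. Averaging over $z$ and $R$, summing over $k$, and applying Theorem 2.2, we obtain
$$J_e\le1+36\log_2(m)\,\big(8rd\sqrt m+J_{e-1}\big).$$
Iterating this $d$ times proves the lemma. ∎

In the next two lemmas, $\mathcal P$ consists of at most $n$ degree-$d$ polynomials on $\{-1,1\}^n$, and $Q=Q(x,F)$ has rate $\epsilon$. Put $B=2\cdot10^d$.

**Lemma 5.4.** $\Pr[\Lambda(Q)>B\,M(x)]\le\ell^{O(d)}\sqrt\epsilon$.

**Proof.** Let $y$ be a fresh uniform point of $Q$. Then $y$ is obtained from $x$ by flipping each bit independently with probability $1/m$, where $m=2/\epsilon$.

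We use the bucketing argument of Peres [Per04], in the form given in [DRST09, Section 7]. Choose uniform signs $\xi_j$ and a uniform map $\alpha:[n]\to[m]$, and put $\phi(z)_j=\xi_jz_{\alpha(j)}$. For uniform $z\in\{-1,1\}^m$ and $i\in[m]$, the pair $(\phi(z),\phi(z^{\oplus i}))$ has the law of $(x,y)$. Lemma 5.3, applied to the polynomials $q\circ\phi$, gives
$$\Pr[M(y)>10^dM(x)]\le\ell^{O(d)}\sqrt\epsilon.$$

On the other hand, given $x$ and $F$, Theorem 2.3 shows that $M(y)\ge\Lambda(Q)/2$ with probability at least $9^{-d}/2$. If $\Lambda(Q)>BM(x)$, this inequality implies $M(y)>10^dM(x)$. ∎

Put $\gamma=(2\ell)^{-d/2}/4$. Given $x$ and $F$, call $q$ *flat* if $\|q-q(x)\|_Q\le\gamma|q(x)|$. By Theorem 2.3 with $t=2\ell$ and Markov's inequality, a flat polynomial of degree $d$ satisfies
$$\Pr_{y\in Q}\big[\,|q(y)-q(x)|>|q(x)|/2\,\big]\le n^{-2}.\tag{5}$$

**Lemma 5.5.** Let $q^*\in\mathcal P$ be chosen as a function of $x$ so that $|q^*(x)|=M(x)$. Then $q^*$ is flat except with probability $\ell^{O(d)}\sqrt\epsilon$.

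**Proof.** Write $\epsilon=2^{-t}$ and realize $Q$ as $Q_t$. For $0\le u\le t$, let $E_u$ be the event that $u$ is the least index with $\Lambda(Q_u)\le BM(x)$. It depends only on $x,F_0,\dots,F_u$. By Lemma 5.4, $\Pr[E_u]\le\ell^{O(d)}2^{-u/2}$. By the same lemma, the probability that no $E_u$ occurs is at most $\ell^{O(d)}\sqrt\epsilon$.

Fix $u$ and put $\kappa=2^{u-t}$. For $q\in\mathcal P$ define
$$W_q=\mathbf E\big[\|q-q(x)\|_{Q_t}^2\ \big|\ x,F_u\big]=\mathbf E_S\big(q(x^{\oplus S})-q(x)\big)^2,$$
where $S\subseteq F_u$ has rate $\kappa/2$.

Condition on $Q_u$. As a function of $x\in Q_u$, the quantity $W_q$ is an average of squares of degree-$d$ polynomials. In terms of the Fourier coefficients of $q|_{Q_u}$, its mean is
$$2\sum_T\big(1-(1-\kappa)^{|T|}\big)\,\widehat q(T)^2\le2d\kappa\,\Lambda(Q_u)^2.$$
By the triangle inequality and Theorem 2.3, its $L_\ell$ norm on $Q_u$ is at most $(2\ell)^d$ times its mean.

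Let $W=\max_qW_q/\Lambda(Q_u)^2$, with $W=0$ if $\Lambda(Q_u)=0$. Since $n^{1/\ell}\le2$, we get $\|W\|_\ell\le4d(2\ell)^d\kappa$.

Now condition on $x,F_0,\dots,F_u$, and suppose that $E_u$ holds. If $M(x)=0$, then $q^*$ vanishes on $Q_u$ and is flat. Otherwise, Markov's inequality shows that $q^*$ fails to be flat with probability at most $B^2W/\gamma^2$. By Hölder's inequality and $u\le\ell$,
$$\Pr[E_u\text{ and }q^*\text{ is not flat}]\le\frac{B^2}{\gamma^2}\,\|W\|_\ell\,\Pr[E_u]^{1-1/\ell}\le\ell^{O(d)}\,2^{u/2-t}.$$
Summing over $u\le t$ completes the proof. ∎

### 5.3 The derivatives of $p$ on a random subcube

Assume $C_0\ell/n\le\epsilon\le1/2$, and write $q_j=D_jp$. Order the indices by decreasing $|q_j(x)|$, breaking ties by index. Let $T_s$ be the set of the first $s$ indices, and let $b_s$ be the $s$-th value in this order. Both depend only on $x$.

Let $\mathcal S$ be the set of powers of two in $[C_0\ell/\epsilon,\,n]$. Call $(x,F)$ *good* if $|F|\le2\epsilon n$ and the following hold for every $s\in\mathcal S$:

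(i) at least $\epsilon s/4$ indices $j\in F\cap T_s$ have $q_j$ flat;

(ii) at most $3\epsilon s$ indices $j\in F$ have $\|q_j\|_Q>2Bb_s$.

**Lemma 5.6.** The pair $(x,F)$ is good except with probability $\ell^{O(d)}\sqrt\epsilon$.

**Proof.** By Chernoff bounds, except with probability $1/n$ we have $|F|\le2\epsilon n$ and
$$\epsilon s/2\le|F\cap T_s|\le2\epsilon s\quad\text{for all }s\in\mathcal S.\tag{6}$$
Since $|\mathcal S|\le\ell$, it suffices to treat one value of $s$. Let $R\subseteq[n]$ have rate $1/s$ and be independent of $(x,F)$. For each outcome of $R$ we apply Section 5.2 to the family $\{q_j:j\in R\}$, taking $q^*$ to be its first member in our order.

*Property (i).* For each $j\in T_s$, we have $R\cap T_s=\{j\}$ with probability at least $1/(4s)$, and then $q^*=q_j$. By Lemma 5.5, the expected number of $j\in T_s$ with $q_j$ not flat is at most $s\,\ell^{O(d)}\sqrt\epsilon$.

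The polynomial $q_j$ does not involve $x_j$. So, given $x$, its flatness is independent of the event $j\in F$. The expected number of $j\in F\cap T_s$ with $q_j$ not flat is therefore at most $\epsilon s\,\ell^{O(d)}\sqrt\epsilon$. Markov's inequality and (6) give (i) with the required probability.

*Property (ii).* Put
$$Y_\theta(F)=\{j\notin T_s:\ \|q_j\|_{Q(x,F)}>\theta b_s\}.$$
If $R$ misses $T_s$ and meets $Y_B(F)$, then $\Lambda(Q)>BM(x)$. Given $(x,F)$, this happens with probability at least $\min\{|Y_B(F)|,s\}/(8s)$. So Lemma 5.4 yields
$$\mathbf E\min\{|Y_B(F)|,s\}\le s\,\ell^{O(d)}\sqrt\epsilon.\tag{7}$$
In particular, $|Y_B(F)|\le s$ except with probability $\ell^{O(d)}\sqrt\epsilon$.

It remains to count the exceptional indices that lie in $F$. Fixing one more coordinate increases a norm by a factor of at most $\sqrt2$, so $Y_{2B}(F\setminus j)\subseteq Y_B(F)$. Also, $j\in Y_{2B}(F)$ if and only if $j\in Y_{2B}(F\setminus j)$.

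Let $H_j$ be the event that $j\in Y_{2B}(F\setminus j)$ and $|Y_{2B}(F\setminus j)|\le s$. It is independent of the event $j\in F$. Hence
$$\begin{aligned}
\mathbf E\big[|F\cap Y_{2B}(F)|\cdot\mathbf 1_{|Y_B(F)|\le s}\big]
&\le\sum_j\Pr[j\in F,\ H_j]\\
&=\frac\epsilon{1-\epsilon}\sum_j\Pr[j\notin F,\ H_j]\\
&\le2\epsilon\,\mathbf E\min\{|Y_B(F)|,s\}.
\end{aligned}$$
By (7) and Markov's inequality, $|F\cap Y_{2B}(F)|\le\epsilon s$ except with probability $\ell^{O(d)}\sqrt\epsilon$. Together with (6), this gives (ii). ∎

### 5.4 Proof of Claim 5.2

Fix a good pair $(x,F)$. By Lemma 5.6, it suffices to bound $\mathrm{AS}(f|_Q)$ for this pair.

For $j\in F$, define $h_j=q_j/\|q_j\|_Q$ on $Q$, with $h_j=0$ if the norm vanishes. For $y\in Q$, let $I(y)$ be the set of coordinates in $F$ to which $f$ is sensitive at $y$. Put
$$\Phi(y)=\sum_{j\in I(y)}|h_j(y)|.$$
Each $h_j$ has degree $d-1$ and norm at most $1$. Lemma 2.1 on $Q$ and Cauchy–Schwarz therefore give
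$$\mathbf E_{y\in Q}\,\Phi(y)\le\sqrt{d|F|}\le\sqrt{2d\epsilon n}.\tag{8}$$
We show that $\Phi(y)$ controls $|I(y)|$.

For each $s\in\mathcal S$ with $b_s>0$, let $A_s$ be the set of indices counted in (i). Call $y$ *typical* if both of the following hold for every such $s$:

- $|q_j(y)-q_j(x)|\le|q_j(x)|/2$ for all $j\in A_s$;
- each of the values $\pm1$ is taken by $y_j\,\mathrm{sgn}\,q_j(x)$ for at least a quarter of the indices $j\in A_s$.

The bits $y_j$ with $j\in A_s$ are independent and uniform, and $|A_s|\ge C_0\ell/4$. By (5) and a Chernoff bound, $y$ is typical with probability at least $1-2/n$.

Let $y$ be typical with $\sigma=|I(y)|\ge12C_0\ell$. Choose a power of two $s$ with $6\epsilon s\le\sigma<12\epsilon s$. Since $\sigma\le2\epsilon n$, we have $s\in\mathcal S$. Recall that $q_i(y)\ne0$ for every $i\in I(y)$.

*Case 1: every $i\in I(y)$ has $|q_i(y)|\ge b_s/(2K)$.* By (ii), at least $\sigma/2$ of these indices have $0<\|q_i\|_Q\le2Bb_s$. Each of them has $|h_i(y)|\ge1/(4KB)$. Thus $\Phi(y)\ge\sigma/(8KB)$.

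*Case 2: some $i\in I(y)$ has $|q_i(y)|<b_s/(2K)$.* Then $b_s>0$. By typicality, at least $\epsilon s/16>\sigma/192$ indices $j\in A_s$ have $y_jq_j(y)$ of the same sign as $y_iq_i(y)$. They satisfy
$$|q_j(y)|\ge|q_j(x)|/2\ge b_s/2>K|q_i(y)|,$$
so by (3) they belong to $I(y)$. Flatness gives $\|q_j\|_Q\le2|q_j(x)|$, and hence $|h_j(y)|\ge1/4$. Thus $\Phi(y)\ge\sigma/768$.

Atypical points contribute at most $2$ to the average sensitivity. Combining the two cases with (8), we conclude that
$$\mathrm{AS}(f|_Q)\le2+12C_0\ell+768\,KB\sqrt{2d\epsilon n}\le K\ell^{O(d)}\sqrt{\epsilon n}.\qquad∎$$

## 6 Tightness of the Fourier-Analytic Bound

**Proof of Theorem 1.5.** The upper bound is the argument of [DRST09]. If $P$ is supermodular, then $h_i=\mathrm{sign}\,D_iP$ is a monotone Boolean function, so $\mathrm{Inf}(h_i)\le\sqrt n$. Lemma 2.1 gives $\mathrm{AS}(f)\le\sqrt{n+n^{3/2}}$.

For the lower bound, we count the satisfied terms of a random monotone DNF of the kind introduced by Talagrand [Tal96]. Assume that $n$ is large, and identify $x$ with its set of $+1$ coordinates. Put $w=\lceil\sqrt n\rceil$, $k_0=\lceil n/2-\sqrt n\rceil$ and $k_1=\lfloor n/2+\sqrt n\rfloor$. Select each $w$-subset of $[n]$ independently with probability $\eta$, where $\eta\binom{k_1}{w-1}=1/2$. Let $A(x)$ be the number of selected sets contained in $x$.

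Define $\varphi(k)=\eta\binom kw$ for $k_0\le k\le k_1$, and extend it to be constant on each side of this interval. On the interval, $\binom k{w-1}$ varies by a factor of at most $(1+O(n^{-1/2}))^w=O(1)$. So for $k_0\le k<k_1$,
$$\Omega(1)\le\varphi(k+1)-\varphi(k)=\eta\binom k{w-1}\le\frac12,\qquad\varphi(k)=\Theta(\sqrt n).\tag{9}$$

Put
$$P(x)=A(x)-|x|/2,\qquad f(x)=\mathrm{sign}\big(A(x)-\varphi(|x|)\big).$$
The function $P$ is supermodular. If adding an element to $x$ increases $A$, then both $P$ and $A-\varphi$ increase. Otherwise $P$ strictly decreases and $A-\varphi$ does not increase. So $f$ is 1-monotone along $P$.

By (9), there are $\Omega(\sqrt n)$ values of $k\in[k_0,k_1)$ for which $[\varphi(k),\varphi(k+1))$ contains an integer $a$. The edges going up from these levels form a constant fraction of all edges.

Fix such an edge, with lower endpoint $x$. The variable $A(x)$ is binomial, with mean within $1/2$ of $a$ and variance $\Theta(\sqrt n)$. It therefore equals $a$ with probability $\Omega(n^{-1/4})$. Independently, with probability at least $1/2$, the upper endpoint contains no further selected set. When both events occur, the edge is sensitive. Hence $\mathbf E\,\mathrm{AS}(f)=\Omega(n^{3/4})$. ∎

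## 7 Application to Learning

We use the following theorem of Kalai, Klivans, Mansour and Servedio [KKMS08]. If every function in a class is within $L_2$ distance $\epsilon$ of a degree-$D$ polynomial, then the class is agnostically learnable to excess error $\epsilon$ in time $\mathrm{poly}(n^D,1/\epsilon)$.

**Proof of Theorem 1.7.** The Fourier weight of $f$ above degree $\mathrm{AS}(f)/\epsilon^2$ is at most $\epsilon^2$. The upper bounds therefore follow from Theorems 1.1 and 1.3.

For the lower bound, use the polynomial of Section 4.2 with $N=2\lfloor(dn)^{2/3}/2\rfloor$. Let $X\subseteq\{-1,1\}^N$ be the set of extremal assignments, so $|X|=\mu2^N$. For $A\subseteq X$, let $f_A=1$ exactly when some block has its assignment in $A$. Each $f_A$ is 1-monotone along $p$.

With constant probability exactly one block is extremal, and its assignment is then uniform in $X$. So $f_A$ and $f_{A'}$ disagree with probability $\Omega(|A\triangle A'|/|X|)$. The Gilbert–Varshamov bound gives $2^{\Omega(|X|)}$ such functions at pairwise constant distance. A learner with small enough constant error identifies the target among them, and each query returns one bit. It therefore needs $\Omega(|X|)=2^{\Omega(N)}$ queries. ∎

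## 8 Discussion

Theorem 1.3 determines the exponent of $n$ for each fixed degree, but we do not believe its factor $(\log n)^{O(d)}$ is optimal. Does every function that is 2-monotone along a degree-$d$ polynomial have average sensitivity $O(d\sqrt n)$? The proof in [OAI26] uses the fact that $f\,|p|$ is a low-degree polynomial, which is not available here.

The best dependence on $K$ in Theorem 1.4 is also open, although it must be polynomial. To see this, take the example for Theorem 1.1 with $d=2$, and let $P$ be $p$ plus $2n^2$ times the number of extremal blocks. Then $K\le n^2$, while $\mathrm{AS}(\mathrm{sign}\,P)=\Omega(n^{2/3})$.
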